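\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Left}{Left}
\DeclareMathOperator{\col}{Col}
\newcommand{\ap}{\mathrel{\#}}

\title{A Short Direct Proof of the Steiner-Lehmus Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kellison proved the Steiner-Lehmus theorem directly, in the sense of deriving
it in constructive logic from axioms for plane geometry that omit the parallel
postulate. We prove the same statement from the same axioms by a simpler
geometric argument. Two points are marked on one side of the triangle. A single
congruence of triangles then shows that both points are the apex, and the
equality of the two sides can be read off. No parallelogram, parallel line or
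hinge theorem is needed. A standard double-negation translation makes the
derivation constructive. The proof has not been machine-checked.
\end{abstract}

\section{Introduction}

A triangle with two equal internal angle bisectors is isosceles. Lehmus asked
for a geometric proof of this fact in 1840, and much of its later history
concerns the demand for a \emph{direct} proof, one free of \emph{reductio ad
absurdum}. Pambuccian~\cite{P} showed that a direct proof exists in a classical
sequent calculus. Kellison~\cite{K} gave an explicit constructive proof, without
the parallel postulate, and checked it in Nuprl. We use the word \emph{direct}
in Kellison's sense throughout: derivable from the axioms in intuitionistic
logic.

Proofs that avoid the parallel postulate are reviewed by Pambuccian, Struve and
Struve~\cite{PSS}. They list those of Tarry, Blichfeldt, Casey and Forder, and
judge the simplest to be that of Descube, which Tarry rediscovered. Descube's
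proof completes a parallelogram and applies the hinge theorem (Euclid I.24--25).
Kellison's proof, which resembles Hogg's~\cite{Hogg}, uses the same figure. It
locates the new vertex by a separate lemma on parallels, refutes two of three
cases, and finishes the third with Euclid I.6. The recent proof of Grinberg and
Orhon~\cite{GO} uses the bound of two right angles on the angle sum of a
triangle, which can fail when neither the parallel postulate nor the Archimedean
axiom is assumed.

Our proof, in Section~\ref{sec:SL}, applies Euclid I.4, I.16 and I.18 once each.
Beyond these it only compares, adds and cuts off angles and segments. Up to
symmetry it has a single case.

The two auxiliary points, $g$ and $h$ in Figure~\ref{fig}, are not our
invention. We remember them from a textbook proof that the larger angle has the
shorter bisector; the ray $ag$ also occurs in the Euclidean proof of Gilbert and
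MacDonnell~\cite{GM}. The textbook proof is the closest earlier argument known
to us. It may be Forder's~\cite[p.~460]{Cox}, but we have not been able to
consult that text, or those of Blichfeldt and Casey. Having marked $g$ and $h$,
it draws a parallel to $ga$ through $h$, intersects it with the bisector $cx$,
and determines where the new point lies. It thereby excludes each strict
inequality between the base angles, and concludes by I.6. Our contribution is to
remove all of these steps. We allow $g$, $h$ and the apex to coincide, and one
chain of angle comparisons shows that they do.

Sections~\ref{sec:logic}--\ref{sec:axioms} fix the logic, the language and the
axioms. Section~\ref{sec:aux} states the textbook facts that we use, and
Section~\ref{sec:model} checks that Kellison's axioms supply them. These
sections take the place of the Nuprl library and do not concern bisectors. No
lemma of~\cite{K} is assumed.

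\section{Constructive Proof and Stability}\label{sec:logic}

A proposition $P$ is \emph{stable} if $\neg\neg P\Rightarrow P$ holds
intuitionistically. Every negation is stable. Kellison observed that the
conclusion of the Steiner-Lehmus theorem is a negation, so that case
distinctions are allowed in its proof. We use the general form of this
observation. Translations of this kind were applied to Tarski's geometry by
Beeson~\cite{Bee}.

\begin{theorem}\label{thm:transfer}
Let $\Gamma$ be a set of first-order sentences $\forall v_1\dots\forall
v_n\,\psi$, where $n\ge0$ and $\psi$ contains no universal quantifier. Let $Q$
be quantifier-free. If $\neg Q$ follows from $\Gamma$ classically, then it
follows from $\Gamma$ intuitionistically.
\end{theorem}

\begin{proof}
Kuroda's translation inserts $\neg\neg$ in front of a formula and after each of
its universal quantifiers. It turns classical derivations into intuitionistic
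ones~\cite[\S2.3]{TvD}. Each sentence of $\Gamma$ intuitionistically implies its
own translation. The translation of $\neg Q$ is $\neg\neg\neg Q$, which implies
$\neg Q$.
\end{proof}

\section{Geometric Primitives and Relations}\label{sec:relations}

The language of~\cite{K} has variables for points and two atomic relations:
$ab>cd$ (the segment $ab$ is longer than $cd$) and $\Left(a,bc)$ (the point $a$
is to the left of the directed line $bc$). Apartness, equivalence, collinearity,
betweenness and congruence are abbreviations:
\begin{align*}
a\ap b &:= ab>aa, & a\equiv b &:= \neg(a\ap b),\\
a\ap bc &:= \Left(a,bc)\lor\Left(a,cb), & \col(abc) &:= \neg(a\ap bc),\\
ab\ge cd &:= \neg(cd>ab), & ab\cong cd &:= \neg(ab>cd\lor cd>ab),\\
B(abc) &:= \col(abc)\land ac\ge ab\land ac\ge bc, &
SB(abc) &:= B(abc)\land a\ap b\land b\ap c.
\end{align*}
The angle congruence $abc\cong_a xyz$ means that $a\ap b$, $b\ap c$, $x\ap y$,
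$y\ap z$, and that there are points $a',c',x',z'$ with
\[
B(baa'),\ B(bcc'),\ B(yxx'),\ B(yzz'),\quad
ba'\cong yx',\ bc'\cong yz',\ a'c'\cong x'z'.
\]
None of these definitions contains a universal quantifier.

\section{Construction Postulates and Axioms}\label{sec:axioms}

We list Kellison's axioms with their original numbering. Free variables are
universally quantified.

\subsection{Universal Axioms}
\begin{itemize}\setlength{\itemsep}{0pt}
\item[U1.] $bc\ge aa$.
\item[U2.] $ab>cd\Rightarrow ab\ge cd$.
\item[U3.] $ba>ac\Rightarrow b\ap c$.
\item[U4.] $ab>cd\land cd\ge ef\Rightarrow ab>ef$.
\item[U5.] $ab\ge cd\land cd>ef\Rightarrow ab>ef$.
\item[U6.] $B(abc)\land b\ap c\Rightarrow ac>ab$.
\item[U7.] $\Left(a,bc)\Rightarrow\Left(b,ca)$.
\item[U8.] $\Left(a,bc)\Rightarrow b\ap c$.
\item[U9.] $B(abd)\land B(bcd)\Rightarrow B(abc)$.
\item[U10.] $a\ap b\land B(abc)\land B(wxy)\land ab\cong wx\land bc\cong xy
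  \land ad\cong wz\land bd\cong xz\Rightarrow cd\cong yz$.
\item[U11.] $ax\cong ay\land bx\cong by\land cx\cong cy\land x\ap y
  \Rightarrow\col(abc)$.
\item[U12.] $\Left(x,ab)\land\Left(y,ab)\land B(xzy)\Rightarrow\Left(z,ab)$.
\item[U13.] $a\ap bc\land y\ap b\land\col(yab)\Rightarrow y\ap bc$.
\end{itemize}

\subsection{Construction Postulates}
\begin{itemize}\setlength{\itemsep}{0pt}
\item[C1.] $a\ap b\Rightarrow a\ap c\lor b\ap c$.
\item[C2.] $\Left(u,ab)\land\Left(v,ba)\Rightarrow
  \exists x\,(\col(abx)\land B(uxv))$.
\item[C3.] $\exists a,b\ (a\ap b)$.
\item[C4.] $a\ap b\land B(cbd)\Rightarrow
  \exists u\,(cu\cong cd\land B(abu)\land(b\ap d\Rightarrow b\ap u))$.
\item[C5.] $a\ap c\land\exists p,q\,(ab\cong ap\land cd>cp\land cd\cong cq
  \land ab>aq)\Rightarrow
  \exists u\,(ab\cong au\land cd\cong cu\land\Left(u,ac))$.
\end{itemize}

\section{The Steiner-Lehmus Theorem}\label{sec:SL}

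The following is Theorem~5.2 of~\cite{K}.

\begin{theorem}[Steiner-Lehmus]\label{thm:SL}
Axioms U and C imply, in intuitionistic logic, that for all points $a,b,c,x,y$,
\begin{multline*}
a\ap bc\ \land\ SB(axb)\ \land\ SB(cyb)\ \land\ ay\cong cx\\
\land\ xay\cong_a cay\ \land\ ycx\cong_a acx\ \Rightarrow\ ab\cong cb.
\end{multline*}
\end{theorem}

Regard the five points as constants. The axioms and hypotheses then have the
form required by Theorem~\ref{thm:transfer}, and the conclusion is the negation
of a quantifier-free formula. So a classical proof suffices. By
Theorem~\ref{thm:model} we may give it in a \emph{Hilbert plane}, that is, from
Hilbert's plane axioms of incidence, order and congruence. Segments include
their endpoints.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
\coordinate (a) at (0,0);         \coordinate (c) at (6,0);
\coordinate (b) at (1.164,4.670); \coordinate (x) at (0.549,2.202);
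\coordinate (y) at (3.317,2.591); \coordinate (g) at (2.148,3.720);
\coordinate (h) at (2.910,2.984);
\draw (a)--(b)--(c)--cycle;
\draw[very thick] (a)--(y) (c)--(x);
\draw[dashed] (a)--(g) (x)--(h);
\draw[dotted,thick] (x)--(g);
\foreach \p/\w in {a/below left,c/below right,b/above,x/left,
  y/above right,g/above right,h/above right}
  {\fill (\p) circle (1.5pt); \node[\w] at (\p) {$\p$};}
\node at (0.85,0.29) {$\alpha$}; \node at (0.82,0.94) {$\gamma$};
\node at (4.75,0.24) {$\gamma$}; \node at (4.93,0.69) {$\gamma$};
\end{tikzpicture}
\caption{The points $g$ and $h$ satisfy $\angle yag\cong\gamma$ and
$ch\cong ag$. Equal bisectors force $h=g=b$.}
\label{fig}
\end{figure}

\begin{proof}
Write $\alpha$ for $\angle cay\cong\angle yab$ and $\gamma$ for
$\angle acx\cong\angle xcb$. The statement is symmetric under exchanging $(a,x)$
with $(c,y)$, so assume $\alpha\ge\gamma$.

Take $g\ne y$ on the segment $yb$ with $\angle yag\cong\gamma$
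(Theorem~\ref{thm:cut}). In the triangle $agc$, the angle at $a$ has parts
$\alpha$ and $\gamma$, and the angle at $c$ has parts $\gamma$ and $\gamma$.
Hence $\angle gac\ge\angle gca$ (Lemma~\ref{lem:add}), and so $cg\ge ag$
(Theorem~\ref{thm:I18}). Take $h$ on the segment $cg$ with $ch\cong ag$.

The triangles $hcx$ and $gay$ have $ch\cong ag$, $cx\cong ay$ and included angle
$\gamma$, so they are congruent (Theorem~\ref{thm:SAS}). This gives the
congruence in the chain
\begin{equation}\label{eq:chain}
\angle cga\ \le\ \angle cgx\ \le\ \angle chx\ \cong\ \angle agy\ =\ \angle cga.
\end{equation}
The two inequalities hold for the following reasons.
\begin{itemize}
\item The first is an identity if $g=b$, and is strict otherwise. Indeed, if
$g\neq b$, the line $gx$ separates $b$ from both $a$ and $c$, so $a$ and $c$ lie
on the same side of it. Also $a$ and $x$ lie on the same side of the line $cb$.
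Thus $a$ is interior to $\angle cgx$.
\item The second is an identity if $h=g$, and is strict otherwise, since
$\angle chx$ is then an exterior angle of the triangle $xhg$
(Theorem~\ref{thm:I16}).
\end{itemize}
The chain~\eqref{eq:chain} ends where it begins, so both inequalities are
equalities. Therefore $h=g=b$, and $ag\cong ch$ reads $ab\cong cb$.
\end{proof}

\section{Essential Auxiliary Theorems}\label{sec:aux}

The facts in this section hold in every Hilbert plane, and we cite them from
Hartshorne~\cite{H}. Triangles and angles are formed by non-collinear points. A
point is \emph{interior} to $\angle por$ if it lies on the same side of the line
$op$ as $r$, and on the same side of the line $or$ as $p$. Every point strictly
between $p$ and $r$ is interior.

\begin{theorem}[Comparing and cutting off; {\cite[\S\S7--9]{H}}]\label{thm:cut}
Segments up to congruence are linearly ordered, and so are angles. If $q$ is
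interior to $\angle por$, then $\angle poq<\angle por$. Moreover:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] if $uv\le pr$, some point $t$ of the segment $pr$ has $pt\cong uv$;
\item[(b)] if an angle $\theta$ satisfies $\theta\le\angle por$, some point
$t\ne p$ of the segment $pr$ has $\angle pot\cong\theta$.
\end{itemize}
\end{theorem}

Part (a) is the definition of the order on segments. Part (b) is the definition
of the order on angles, together with the crossbar theorem: a ray interior to
$\angle por$ meets the segment $pr$.

\begin{theorem}[Euclid I.4; {\cite[\S9]{H}}]\label{thm:SAS}
If triangles $pqr$ and $p'q'r'$ have $qp\cong q'p'$, $qr\cong q'r'$ and
$\angle pqr\cong\angle p'q'r'$, then all their corresponding sides and angles
are congruent.
\end{theorem}

\begin{theorem}[Euclid I.16; {\cite[\S10]{H}}]\label{thm:I16}
If $pqr$ is a triangle and $q$ is strictly between $s$ and $r$, then
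$\angle sqp>\angle qrp$.
\end{theorem}

\begin{theorem}[Euclid I.18; {\cite[\S10]{H}}]\label{thm:I18}
In a triangle $pqr$, if $pq>pr$ then $\angle prq>\angle pqr$. Equivalently, if
$\angle pqr\ge\angle prq$ then $pr\ge pq$.
\end{theorem}

\begin{lemma}[Adding angles]\label{lem:add}
Let $q$ be interior to $\angle por$ and $q'$ interior to $\angle p'o'r'$. If
$\angle poq\ge\angle p'o'q'$ and $\angle qor\cong\angle q'o'r'$, then
$\angle por\ge\angle p'o'r'$.
\end{lemma}

\begin{proof}
Take $s\ne q$ on the segment $qp$ with $\angle soq\cong\angle p'o'q'$. Sums of
congruent angles are congruent~\cite[\S9]{H}, so $\angle sor\cong\angle p'o'r'$.
The point $s$ is either $p$ or interior to $\angle por$, so
$\angle sor\le\angle por$.
\end{proof}

These facts add nothing to what the parallelogram proof needs. That proof also
uses I.4, I.18 and the addition of angles, and Euclid derives I.18 from I.16.

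\section{The Classical Models of the Axioms}\label{sec:model}

It remains to connect Axioms U and C with the textbook setting. We pass through
Tarski's axioms for the neutral plane~\cite{SST}:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[A1.] $ab\cong ba$.
\item[A2.] $ab\cong pq\land ab\cong rs\Rightarrow pq\cong rs$.
\item[A3.] $ab\cong cc\Rightarrow a=b$.
\item[A4.] $\exists u\,(B(qau)\land au\cong bc)$.
\item[A5.] The five-segment axiom, which is U10 with $\neq$ for $\ap$.
\item[A6.] $B(aba)\Rightarrow a=b$.
\item[A7.] $B(apc)\land B(bqc)\Rightarrow\exists u\,(B(pub)\land B(qua))$.
\item[A8.] There are three points none of which is between the other two.
\item[A9.] If each of three points is equidistant from two given distinct
points, then one of the three is between the other two.
\end{itemize}
Every model of A1--A9 is a Hilbert plane with the same betweenness and segment
congruence~\cite{BN,BBN}. In it, two angles are congruent exactly when points
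can be chosen on their arms that form, with the vertices, triangles with
congruent corresponding sides~\cite[Ch.~11]{SST}. In particular $\cong_a$
implies congruence of angles.

\begin{theorem}\label{thm:model}
In classical logic, Axioms U and C imply A1--A9, with $\equiv$ as equality.
Hence every classical model of U and C becomes a Hilbert plane when equivalent
points are identified.
\end{theorem}

\begin{proof}
\emph{Lengths.} By U2 and U4, $\ge$ is a total preorder on segments, and $\cong$
is its associated equivalence. By U1 the segments $aa$ are minimal and congruent
to one another. Taking $c=b$ in U3 gives $ab\cong ba$. So $\equiv$ is reflexive
and symmetric, and it is transitive by C1. If $b\equiv c$, then $ab\cong ac$ by
U3, so $>$ respects $\equiv$. In that case $B(bcb)$ also holds, by U8, so
$\Left$ respects $\equiv$ by U12 and U7. We may therefore identify equivalent
points. Now A1--A3, A5 and A6 are immediate.

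\emph{Lines.} By U7 and U8, $\col$ is symmetric and holds whenever two of its
arguments coincide. By U13, the line $\{r:\col(pqr)\}$ through $p\ne q$ is
determined by any two of its points. Of three collinear points, one is between
the other two, as we see by choosing the longest of their distances. If the
points are distinct, only one is, by U6. Thus U11 gives A9.

For $a\ne b$, apply C5 to $(a,b,b,a)$ with $p=b$ and $q=a$. It gives a point $e$
off the line $ab$ with $ea\cong eb$. With C3 this proves A8. Applying C4 to
$(q,a,a,d)$ gives
\begin{equation}\label{eq:ext}
q\ne a\ \Rightarrow\ \exists u\,(B(qau)\land au\cong ad).
\end{equation}
In particular, every segment can be extended.

\emph{Order.} Each point off a line $ab$ is to the left of $ab$ or of $ba$. A
segment joining two points of the same kind misses the line, by U12. A segment
joining points of the two different kinds meets it, by C2. In particular no
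point is of both kinds. This is plane separation, which gives Pasch's axiom. So
Hilbert's axioms of incidence and order hold, and betweenness orders each line
linearly.

For A7, suppose that $abc$ is a triangle and that $p,q$ are not vertices. The
line $bp$ separates $a$ from $c$, hence from $q$, so it meets the segment $aq$.
Likewise the line $aq$ meets the segment $bp$. The unique common point of the
two lines is the required $u$. In the remaining cases one of the five given
points serves as $u$.

\emph{Moving a segment.} In A4 we may assume $q\ne a$, since $B(aau)$ always
holds. By~\eqref{eq:ext} it then suffices to find $d$ with $ad\cong bc$. If
$a=b$, take $d=c$. Otherwise we follow Euclid I.2. Take $e$ as above, and
use~\eqref{eq:ext} four times to obtain $f,a',b',d$ with
\begin{align*}
&B(ebf),\quad bf\cong bc, && B(aea'),\quad ea'\cong ea,\\
&B(beb'),\quad eb'\cong eb, && B(a'ed),\quad ed\cong ef.
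\end{align*}
The order on the line $eb$ gives $B(b'ef)$. Axiom U10 for
$(a',e,a,a';\,b',e,b,b')$ gives $aa'\cong bb'$. Axiom U10 for
$(a',e,d,a;\,b',e,f,b)$ then gives $da\cong fb\cong bc$.
\end{proof}

Lines and angles can be represented by pairs and triples of points. The
arguments of Sections~\ref{sec:SL}--\ref{sec:model} are thus first-order
derivations from U and C, as Theorem~\ref{thm:transfer} requires.

\section{Conclusion}

We have derived Kellison's statement of the Steiner-Lehmus theorem from
Kellison's axioms in intuitionistic logic. The part of the proof that concerns
bisectors consists of two points on one side of the triangle, one congruence,
and the chain~\eqref{eq:chain}. The parallelogram lemma, the notion of parallel
lines, and Euclid I.6, I.25 and I.27 no longer appear. The saving comes from
keeping the inequalities weak, so that the construction ends at the apex and
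itself exhibits the two equal sides.

Two advantages remain with the earlier work. Kellison's proof has been checked
by machine, and ours has not. Descube's argument can be adapted to certain
planes in which segments and angles cannot be moved freely~\cite{PSS}, whereas
ours uses the free mobility that Axioms U and C provide.

\end{document}
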